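# Provable Stability of Large Steps: Global Convergence of GD on the Softmax Unigram Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax unigram model was introduced to explain why gradient descent (GD) is slow under heavy-tailed class imbalance. Smoothness guarantees that GD converges on this model for step sizes $\eta<4$. The minimizer stays locally stable up to $2/\lambda_\star$, where $\lambda_\star$ is its largest Hessian eigenvalue, and under Zipf's law this threshold grows with the vocabulary size $d$. We ask whether GD converges from every initialization in between, where general logistic regression can have stable cycles. We prove that it does for every target distribution when $\eta\le1.7/\lambda_\star$. If no token probability exceeds an absolute constant, then GD converges from every initialization if and only if $\eta\le2/\lambda_\star$. The proofs rest on a new Lyapunov function, which also applies to every softmax model with nonnegative features. Above the threshold, the cost of instability is small: under Zipf's law, at $\eta\approx c\log d$ with fixed $c>2$, the worst-case long-run average loss is $\Theta(1/\log d)$.

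## 1 Introduction

Heavy-tailed class imbalance is a leading explanation for the gap between GD and sign-based methods in language modeling (Kunstner et al., 2024). Yadav et al. (2025) isolate the effect in the *softmax unigram model*

$$
f(\theta)=\mathrm{KL}\big(p\,\|\,\mathrm{softmax}(\theta)\big),\qquad \theta\in\mathbb R^d .
$$

Their target is Zipfian: $p_i=1/(iH_d)$ with $H_d=\sum_{j\le d}1/j$.

Their analysis of GD leaves a range of step sizes unexplained. They prove convergence at $\eta=2$, and local instability for $\eta>2/\lambda_\star=\Theta(\log d)$ (their Theorems 4.1 and D.4). Their tuned experiment at $d=10^4$ uses $\eta\approx17.8$, which neither result covers.

Local stability does not decide what happens in this range. Away from the minimizer, the model can put far too much mass on one token. The curvature there is of constant order, so a large step overshoots. In general logistic regression, overshooting can trap GD in a cycle although the minimizer is stable (Meng et al., 2024). We therefore ask:

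> *On the softmax unigram model, does the curvature at the minimizer alone determine whether GD converges from every initialization?*

We show that it does when no token dominates, and that it does so to within 15% for every target. Our contributions are as follows.

1. In Section 3, we prove an inequality in two scalar variables (Lemma 3.2). It yields a Lyapunov function in every dimension, at step sizes where the loss is not monotone.
2. In Section 4, we prove global convergence for $\eta\le(1+2^{-1/2})/\lambda_\star$ and every target (Theorem 4.1). The exact threshold is $2/\lambda_\star$ when the largest probability is small (Theorem 4.2), which includes Zipf's law for all sufficiently large $d$. We also give a rate (Theorem 4.4).
3. In Section 5, we determine the order of the long-run loss above the threshold under Zipf's law (Theorem 5.2).
4. In Section 6, we extend global convergence to all softmax models with nonnegative features, with a step size that can be computed from feature counts (Theorem 6.1).

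## 2 Related Work

**Heavy-tailed class imbalance.** Yadav et al. (2025) separate GD from SignGD on the unigram model. Benhaim et al. (2026) derive scaling laws for both methods on the cross-entropy bigram model. Both analyses start from the uniform distribution. Our guarantees hold at finite $d$ and from every initialization.

**Large steps on cross-entropy.** On separable data the curvature vanishes as the loss decreases, and very large steps can be used (Wu et al., 2024; Musat and Boumal, 2026). The closest work with a finite minimizer is that of Meng et al. (2024) on logistic regression. In one dimension they prove global convergence for $\eta<1/\lambda_\star$ and construct stable cycles between $1/\lambda_\star$ and $2/\lambda_\star$. In higher dimensions they construct cycles even below $1/\lambda_\star$. For data on the sphere, local stability implies global convergence in one dimension but not in general (Meng et al., 2025). For the unigram model with $d\ge3$, we know of no earlier guarantee beyond $\eta=4$ that holds for all initializations.

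**Population dynamics and games.** GD updates the predicted probabilities by $q_i'\propto q_ie^{\eta(p_i-q_i)}$. Without the normalization, each coordinate is a Ricker map, which is globally stable for $\eta p_i\le2$ (Fisher et al., 1979). Baigent et al. (2023) study two competing Ricker maps, and Hofmann (2026) obtains a Ricker-type map from GD on deep chains. With the normalization, the update is multiplicative weights in a routing game. For two routes, Chotibut et al. (2020) show that an attracting equilibrium attracts globally, so the case $d=2$ of our question is known. They also show that time-averaged flows converge at every step size, a fact familiar from herding (Welling, 2009). We reuse that fact in Section 5.

## 3 Towards a Lyapunov Function: From the Softmax to a Scalar Inequality

**Notation.** Let $d\ge2$, and order the target so that $p_1\ge\dots\ge p_d>0$. GD is

$$
\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=q_t-p,\qquad q_t=\mathrm{softmax}(\theta_t),\qquad \eta>0 .
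$$

We say that GD *converges globally* if $q_t\to p$ for every $\theta_0$. Let $\lambda_\star$ be the largest eigenvalue of $\mathbf H_\star=\mathrm{diag}(p)-pp^\top$. For $x,y>0$, put

$$
\mathrm{kl}(y\|x)=y\log(y/x)-y+x .
$$

This function is nonnegative, jointly convex and homogeneous of degree one. It is therefore subadditive (the log-sum inequality). The letter $C$ denotes absolute constants that may change from line to line.

### 3.1 The Change in the Loss

The loss can increase at a step size equal to $2/\lambda_\star$. Take $p$ uniform and $\eta=2d$, and start with mass $1/2$ on one token and the rest spread evenly. As $d\to\infty$, the loss tends to $\log2$ before the step and to $1$ after it. So we work with an exact identity in place of the descent lemma.

For one step $\theta\to\theta'$, write

$$
a_i=\frac{q_i}{p_i},\qquad b_i=\frac{q_i'}{p_i},\qquad s_i=\frac{\eta p_i}{2},\qquad G(a,b)=\mathrm{kl}(b\|a)+2(a-1)(b-1).
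$$

**Lemma 3.1 (One-step identity).** For every $\eta$,

$$
f(\theta)-f(\theta')=\mathrm{KL}(q'\|q)+\eta\langle g,g'\rangle=\sum_ip_i\big[(1-s_i)\,\mathrm{kl}(b_i\|a_i)+s_iG(a_i,b_i)\big].\tag{1}
$$

The normalizing constant of the softmax does not appear on the right. To exploit this, we bound $G$ for *all* pairs $(a,b)$, whether or not GD can produce them.

### 3.2 The Scalar Inequality

The function $G$ takes negative values, but a telescoping correction removes them. Define the continuous function $\phi$ on $(0,\infty)$ by $\phi(1)=0$ and

$$
\phi'(a)=\begin{cases}1,&0<a<1/2,\\ 2\log a+2/a-2,&1/2<a\le2,\\ \log(2a)-1,&a\ge2.\end{cases}
$$

Set

$$
D(a,b)=G(a,b)+\phi(a)-\phi(b),\qquad \tau(a)=\min\{a-1,1\}.
$$

**Lemma 3.2 (Scalar inequality).** There is an absolute constant $c_0>0$ such that, for all $a,b>0$,

$$
D(a,b)\ge c_0\big[\tau(a)^4+(a-2)_++(\tau(a)+\tau(b))^2\big].\tag{2}
$$

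Moreover, $-1\le\phi(a)\le\mathrm{kl}(a\|1)$, and $D(a,b)\ge a^2/4$ whenever $a\ge8$ and $b\ge a/2$.

Both lemmas are proved in Appendix A. Now define

$$
\boxed{V(\theta)=f(\theta)+\sum_ip_is_i\,\phi(q_i/p_i).}
$$

Identity (1) becomes

$$
V(\theta)-V(\theta')=\sum_ip_i\big[(1-s_i)\,\mathrm{kl}(b_i\|a_i)+s_iD(a_i,b_i)\big].\tag{3}
$$

If $\eta\le2/p_1$, then every $s_i\le1$, so every term is nonnegative and $V\ge-1$. Each $D(a_i,b_i)$ must then tend to zero along the trajectory, and (2) gives $a_i\to1$. Hence **GD converges globally whenever $\eta\le2/p_1$**.

## 4 Analysis Below the Stability Threshold

### 4.1 Global Convergence

Since $\lambda_\star\le p_1$, the range $2/p_1<\eta\le2/\lambda_\star$ remains. In this range the most frequent token would be unstable on its own, and only its coupling to the other tokens stabilizes it.

**Theorem 4.1 (Every target).** GD converges globally whenever

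$$
\eta\le\frac{2}{p_1(1-p_1+p_2)} .
$$

The right-hand side is always at least $(1+2^{-1/2})/\lambda_\star$. It equals $2/\lambda_\star$ if $p_1=p_2$ or if $p_2=\dots=p_d$.

The proof, in Appendix B.1, merges tokens $2,\dots,d$ into one and applies Lemma 3.2 a second time. Merging loses information when their probabilities differ. A finer argument avoids the loss.

**Theorem 4.2 (Exact threshold).** There is an absolute constant $\rho>0$ such that, for every $d$ and every target with $p_1\le\rho$,

$$
\text{GD converges globally}\iff\eta\le2/\lambda_\star .
$$

The proof is in Appendix B.2. At $\eta=2/\lambda_\star$ the linearized dynamics do not contract, so nonlinear terms decide the outcome. The coupling creates cubic errors, while (2) supplies only a quartic gain. However, (2) also penalizes deviations that fail to alternate in sign. The cubic errors therefore cancel over consecutive steps, up to terms that (2) controls.

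**Corollary 4.3 (Zipfian target).** For every $d\ge2$, GD converges globally if $\eta\le4H_d^2/(2H_d-1)$, and it does not if $\eta>2H_d^2/(H_d-1)$. For all sufficiently large $d$, the threshold is exactly $2/\lambda_\star$.

This follows from the two theorems, Proposition 5.1 below, and $\lambda_\star\ge p_1(1-p_1)$. For $d=10^4$, GD converges globally for $\eta\le20.6$ and fails to do so for $\eta\ge21.9$. In particular, the guarantee covers the tuned step size of Yadav et al. (2025).

### 4.2 Convergence Rate

Let $R$ be the Euclidean distance from $\theta_0$ to the set of minimizers, and let $\Delta=1+\mathrm{KL}(p\|q_0)+\mathrm{KL}(q_0\|p)$.

**Theorem 4.4 (Large-step rate).** If $\eta\le2(1-\gamma)/p_1$ with $\gamma\in(0,1)$, then for every $\theta_0$ and $T\ge1$,

$$
\frac1T\sum_{t<T}f(\theta_t)\le\frac{R^2}{2\eta T}+\frac{C(1+\eta)\Delta}{\gamma T}.
$$

The proof is in Appendix B.3. For the Zipfian target and $\theta_0=0$, we have $\Delta=O(\log d)$ and $R^2\le d$ (Yadav et al., 2025, Lemma A.3). With $\gamma=1/\log d$ and the largest allowed $\eta$, the bound is $(1+o(1))\,d/(4T\log d)$. For the averaged iterate, this improves their bound $d/(4T)$ by a factor of $\log d$.

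## 5 Analysis Above the Stability Threshold

Local instability rules out convergence almost everywhere, by a standard stable-manifold argument (cf. Lee et al., 2016).

**Proposition 5.1.** If $\eta>2/\lambda_\star$, then the set of $\theta_0$ for which $q_t\to p$ has Lebesgue measure zero.

To measure the cost of not converging, define the worst-case long-run loss

$$
\mathcal L(\eta)=\sup_{\theta_0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}f(\theta_t).
$$

**Theorem 5.2 (Cost of instability).** For every target and every $\eta>0$,

$$
\mathcal L(\eta)\le\frac{\eta^2\|p\|_2^2}{2\log(1+\eta)}.
$$

For the Zipfian target, $\mathcal L(cH_d)=0$ if $c\le2$. For each fixed $c>2$,

$$
\mathcal L(cH_d)=\Theta_c(1/\log d)\qquad\text{as }d\to\infty .
$$

Both results are proved in Appendix C. For comparison, the loss at the uniform initialization is about $\frac12\log d$. With a large enough vocabulary, exceeding the threshold by any fixed factor destroys convergence, but GD still learns the distribution.

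## 6 Extending the Analysis to Models with Context

Lemma 3.2 does not depend on how $b$ is produced from $a$, so it applies beyond the unigram model. Take training pairs $(x_n,y_n)_{n\le N}$ with labels in a finite set, and the model

$$
Q_\theta(y\mid x)\propto\exp\big(h(x,y)+\langle\theta,\psi(x,y)\rangle\big).
$$

The offsets $h$ are arbitrary and fixed. The features satisfy $\psi(x,y)\ge0$ entrywise and $\|\psi(x,y)\|_1\le F$. In this section $f$ is the average cross-entropy, and $p=\frac1N\sum_n\psi(x_n,y_n)$ is the vector of empirical feature means.

**Theorem 6.1 (Nonnegative features).** Suppose $\eta F\max_ip_i\le2$. Then from every initialization, GD satisfies $\nabla f(\theta_t)\to0$. If $f$ has a minimizer, then $\theta_t$ converges to one.

The proof is in Appendix D. It combines Lemma 3.2 with the log-sum argument behind generalized iterative scaling (Darroch and Ratcliff, 1972). The constant $2$ is optimal, as the unigram model with a uniform target shows.

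For example, the theorem allows the following step sizes.

- **Output bias of any frozen network.** The step may be as large as $2$ divided by the largest token frequency.
- **Tabular bigram model.** The step may be as large as $2$ divided by the largest bigram frequency.
- **Softmax head on nonnegative inputs with $\|x\|_1\le1$.** The step may be as large as $2$ divided by $\max_{k,j}\frac1N\sum_nx_{n,j}\mathbf 1\{y_n=k\}$. This denominator is at most the largest class frequency.

## 7 Conclusion and Future Direction

On the softmax unigram model, the curvature at the minimizer governs the global stability of GD, although the curvature elsewhere can be arbitrarily many times larger.

We have not proved the exact threshold for every target. The constant $\rho$ in Theorem 4.2 is small, and we have not tried to optimize it. For $p_1>\rho$, the part of the interval $(1.7/\lambda_\star,\,2/\lambda_\star]$ not covered by Theorem 4.1 remains open. We conjecture that GD converges globally there as well. It is also open how fast $c$ may grow with $d$ before $\mathcal L(cH_d)$ stops tending to zero.

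## A Proofs for the Lyapunov Function

### A.1 Proof of Lemma 3.1

Let $A(\theta)=\log\sum_ie^{\theta_i}$. Then $f(\theta)=A(\theta)-\langle p,\theta\rangle+\text{const}$, and

$$
\mathrm{KL}(q'\|q)=A(\theta)-A(\theta')-\langle q',\theta-\theta'\rangle .
$$

Hence $f(\theta)-f(\theta')=\mathrm{KL}(q'\|q)+\langle g',\theta-\theta'\rangle$, where $\theta-\theta'=\eta g$. The second equality in (1) follows from $\mathrm{KL}(q'\|q)=\sum_ip_i\,\mathrm{kl}(b_i\|a_i)$ and $\eta g_ig_i'=2p_is_i(a_i-1)(b_i-1)$. ∎

### A.2 Proof of Lemma 3.2

We have $0\le\phi'\le1$ on $(0,1]$ and $0\le\phi'(a)\le\log a$ on $[1,\infty)$. Integrating gives the bounds on $\phi$.

Let $k(a)=2a-\log a$. This function decreases on $(0,1/2]$ and increases afterwards. Differentiation gives

$$
\partial_aD=b\,(2-1/a)-1+\phi'(a),\qquad
\partial_bD=\begin{cases}k(a)+\log b-3,&b<1/2,\\ k(a)-k(1/b),&1/2<b\le2,\\ k(a)-k(1/2),&b\ge2.\end{cases}
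$$

We first bound $\sigma(a)=\inf_bD(a,b)$.

**Case $1/2\le a\le2$.** For $b<1/2$ we have $\partial_bD\le1-2\log2<0$. Together with the other two formulas, this shows that $D(a,\cdot)$ is nonincreasing up to $1/a$ and nondecreasing afterwards. So $\sigma(a)=D(a,1/a)$, and

$$
\sigma'(a)=2\log a+\frac4a-\frac1{a^2}-3,\qquad \sigma''(a)=\frac{2(a-1)^2}{a^3}\ge\frac{(a-1)^2}{4}.
$$

Since $\sigma(1)=\sigma'(1)=0$, we obtain $\sigma(a)\ge(a-1)^4/48$.

**Case $a<1/2$.** Here $\partial_aD=b(2-1/a)<0$. So $\sigma(a)\ge\sigma(1/2)\ge1/768$.

**Case $a>2$.** Now $\partial_bD>0$ for $b>1/2$, so the minimizer is $b(a)=\min\{1/2,\,ae^{3-2a}\}$. On each branch, either $b(a)$ is constant or $\partial_bD=0$. Writing $y=2a>4$, we get

$$
\sigma'(a)=\min\big\{1-1/y,\ (y-1)e^{3-y}\big\}+\log y-2 .
$$

We claim that $\sigma'\ge1/50$. The first branch gives at least $\log4-5/4>0.13$. For the second, $(y-1)e^{3-y}$ is convex on $[4,\infty)$, so it lies above its tangents at $y=6$ and $y=7$. This gives two concave lower bounds, which need only be checked at the endpoints:

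| Interval | Lower bound | Endpoint values exceed |
|---|---|---|
| $[4,\,6.5]$ | $e^{-3}(29-4y)+\log y-2$ | $0.033,\ 0.021$ |
| $[6.5,\,8]$ | $e^{-4}(41-5y)+\log y-2$ | $0.027,\ 0.097$ |

For $y\ge8$, already $\log y-2>0.07$. This proves the claim, so $\sigma(a)\ge1/48+(a-2)/50$.

The three cases together give

$$
D(a,b)\ge\big[\tau(a)^4+(a-2)_+\big]/768.\tag{4}
$$

**The last term of (2).** If $|a-1|>1/4$, then (4) bounds $D$ below by a constant, while $|\tau(a)+\tau(b)|\le2$.

Suppose instead that $|a-1|\le1/4$. For $|b-1/a|\le1/6$ we have $b\in(1/2,3/2]$, so $\partial_b^2D=(2-b)/b^2\ge2/9$. By the monotonicity in the first case,

$$
D(a,b)\ge\tfrac19\min\{|b-1/a|,\,1/6\}^2\qquad\text{for all }b .
$$

On the other hand, $\tau(a)+\tau(1/a)=(a-1)^2/a$, so

$$
|\tau(a)+\tau(b)|\le\tfrac43\tau(a)^2+\min\{|b-1/a|,\,2\}.
$$

With (4), these give $(\tau(a)+\tau(b))^2\le CD(a,b)$. This proves (2).

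Finally, let $a\ge8$ and $b\ge a/2$. Then

$$
D(a,b)=D(a,2)+(b-2)\big(k(a)-k(1/2)\big)\ge(a/4)\cdot a .\qquad∎
$$

## B Proofs Below the Threshold

In B.1 and B.2 we may assume $\eta>2/p_1$, because Section 3 covers smaller steps. Put

$$
z=s_1-1>0,\qquad w_i=1-s_i,\qquad u_i=a_i-1,\qquad v_i=b_i-1,\qquad D_i=D(a_i,b_i).
$$

Let $U=f+p_1\phi(a_1)+\sum_{i\ge2}p_is_i\phi(a_i)$, which is bounded below. By (1),

$$
U(\theta)-U(\theta')=\mathcal D+\mathcal E,\tag{5}
$$

where

$$
\mathcal D=p_1D_1+\sum_{i\ge2}p_is_iD_i,\qquad
\mathcal E=2zp_1u_1v_1+\sum_{i\ge2}w_i\,\mathrm{kl}(q_i'\|q_i).
$$

A subscript $t$ refers to the step $\theta_t\to\theta_{t+1}$. By (2), global convergence follows once $\sum_t\mathcal D_t<\infty$.

### B.1 Proof of Theorem 4.1

The step-size condition is equivalent to $\omega:=z(1-p_1)/p_1\le w_2$. Also $w_2\le w_i$ for all $i\ge2$. Define

$$
\bar a=\frac{1-q_1}{1-p_1},\qquad \bar b=\frac{1-q_1'}{1-p_1}.
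$$

The log-sum inequality gives $\sum_{i\ge2}w_i\,\mathrm{kl}(q_i'\|q_i)\ge\omega(1-p_1)\,\mathrm{kl}(\bar b\|\bar a)$. Direct substitution gives $2zp_1u_1v_1=2\omega(1-p_1)(\bar a-1)(\bar b-1)$. Therefore

$$
\mathcal E\ge\omega(1-p_1)\,G(\bar a,\bar b)\ge\omega(1-p_1)\big[\phi(\bar b)-\phi(\bar a)\big].
$$

The right side telescopes and $\phi\ge-1$. Summing (5) gives $\sum_t\mathcal D_t<\infty$.

It remains to compare $\bar\lambda=p_1(1-p_1+p_2)$ with $\lambda_\star$. Let $m=1-p_1-p_2$ and $\xi=(\cos\alpha,-\sin\alpha,0,\dots,0)$ with $\alpha=\pi/8$. Since $p_2(1-p_2)\ge p_1p_2$,

$$
\lambda_\star\ge\xi^\top\mathbf H_\star\xi\ge p_1\big[m\cos^2\alpha+p_2(\cos\alpha+\sin\alpha)^2\big]=\frac{1+2^{-1/2}}{2}\,\bar\lambda .
$$

If $p_1=p_2$, then $e_1-e_2$ is an eigenvector with eigenvalue $\bar\lambda$. If $p_2=\dots=p_d$, then $(d-1,-1,\dots,-1)$ is one. Finally, $\lambda_\star\le\bar\lambda$ always holds, by Proposition 5.1 and the convergence just proved. ∎

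### B.2 Proof of Theorem 4.2

Necessity is Proposition 5.1. For sufficiency, assume $\eta\le2/\lambda_\star$ and $p_1\le1/4$.

**Step 1: consequences of local stability.** Let $\sum_i\delta_i=0$ and $\xi_i=\delta_i/p_i$. Then $\mathbf H_\star\xi=\delta$, so

$$
\|\delta\|_2^2\le\lambda_\star\,\xi^\top\mathbf H_\star\xi=\lambda_\star\sum_i\delta_i^2/p_i .
$$

Hence $\sum_iw_i\delta_i^2/p_i\ge0$, where $w_1=-z$.

Taking $\delta=e_1-e_i$ gives $w_i/p_i\ge z/p_1>0$, or equivalently $w_i(1+z)\ge z(1-w_i)$. Next take $\delta_i=p_i/w_i$ for $i\ge2$ and $\delta_1=-\sum_{i\ge2}\delta_i$. This gives $\sum_{i\ge2}p_i/w_i\le p_1/z$. In terms of $\zeta_i=z/w_i$ for $i\ge2$, we have

$$
\sum_{i\ge2}p_i\zeta_i\le p_1,\qquad z\le\zeta_i\le1+2z,\qquad \zeta_i-z=s_i\zeta_i.\tag{6}
$$

The first two relations imply $z\le p_1/(1-p_1)\le1/3$, and so $\zeta_i\le2$.

**Step 2: cancelling the quadratic terms.** For every real $x$, the inequality $\mathrm{kl}(q_i'\|q_ie^x)\ge0$ rearranges to

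$$
\mathrm{kl}(q_i'\|q_i)\ge x(q_i'-q_i)-q_i(e^x-1-x).
$$

Write $\tau_i=\tau(a_i)$ and take $x=2\zeta_i\tau_1$. Then $w_ix=2z\tau_1$ does not depend on $i$. Since $\sum_{i\ge2}(q_i'-q_i)=p_1(u_1-v_1)$, we obtain

$$
\mathcal E\ge2zp_1\big[u_1v_1+\tau_1(u_1-v_1)\big]-2z\sum_{i\ge2}q_iM(\zeta_i),\qquad M(\zeta)=\frac{e^{2\zeta\tau_1}-1-2\zeta\tau_1}{2\zeta}.
$$

The bracket equals $\tau_1^2+(u_1-\tau_1)(v_1+\tau_1)$. This is at least $\tau_1^2$, because either $u_1=\tau_1$, or $u_1>\tau_1=1$ and $v_1>-1$. Thus

$$
\mathcal E\ge2z\Big[p_1\tau_1^2-\sum_{i\ge2}q_iM(\zeta_i)\Big].\tag{7}
$$

Using $\sum_{i\ge2}p_iu_i=-p_1u_1$, we split the sum as

$$
\sum_{i\ge2}q_iM(\zeta_i)=\sum_{i\ge2}p_iM(\zeta_i)-p_1u_1M(z)+\sum_{i\ge2}p_iu_i\big[M(\zeta_i)-M(z)\big].\tag{8}
$$

Uniformly over $0<\zeta\le2$ and $|\tau_1|\le1$,

$$
M(\zeta)=\zeta\tau_1^2+\tfrac23\zeta^2\tau_1^3+O(\zeta\tau_1^4),\qquad M'(\zeta)=\tau_1^2+O(|\tau_1|^3).
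$$

Also $u_i=\tau_i+(a_i-2)_+$ and $|\tau_1|^3|\tau_i|\le\tau_1^4+\tau_i^4$. By (2) and (6), the three terms on the right of (8) are therefore at most

$$
p_1\tau_1^2+\tfrac23\tau_1^3\sum_{i\ge2}p_i\zeta_i^2+Cp_1D_1,\qquad
-zp_1\tau_1^3+Cp_1D_1,\qquad
\sum_{i\ge2}p_is_i\zeta_i\big[\tau_1^2\tau_i+C(D_1+D_i)\big].
$$

Collect the cubic terms as $K=\sum_{i\ge1}\kappa_i\tau_1^2\tau_i$, with the time-independent coefficients

$$
\kappa_1=\tfrac23\sum_{i\ge2}p_i\zeta_i^2-zp_1,\qquad \kappa_i=p_is_i\zeta_i\quad(i\ge2).
$$

By (6), $\sum_i|\kappa_i|\le3p_1$, and $\kappa_i\le2p_is_i$ for $i\ge2$. Hence

$$
\sum_i|\kappa_i|(D_1+D_i)\le C\mathcal D.\tag{9}
$$

Substituting into (7) gives

$$
\mathcal E\ge-2zK-Cz\mathcal D.\tag{10}
$$

**Step 3: cancelling the cubic terms.** With $\tau_i'=\tau(b_i)$,

$$
\tau_1^2\tau_i+\tau_1'^2\tau_i'=\tau_1^2(\tau_i+\tau_i')+(\tau_1+\tau_1')(\tau_1'-\tau_1)\tau_i' .
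$$

By the AM–GM inequality, the absolute value of this expression is at most

$$
C\big[(\tau_1+\tau_1')^2+(\tau_i+\tau_i')^2+\tau_1^4+\tau_1'^4+\tau_i'^4\big].
$$

Apply (2) at steps $t$ and $t+1$, and then (9). This gives $|K_t+K_{t+1}|\le C(\mathcal D_t+\mathcal D_{t+1})$. Since $|K_t|\le3p_1\le1$,

$$
\sum_{t=0}^TK_t=\frac{K_0+K_T}2+\frac12\sum_{t<T}(K_t+K_{t+1})\le1+C\sum_{t=0}^T\mathcal D_t .
$$

Summing (5) and using (10), we find an absolute constant $C_1$ such that

$$
U(\theta_0)-U(\theta_{T+1})\ge(1-C_1z)\sum_{t=0}^T\mathcal D_t-2z .
$$

Take $\rho=\min\{1/4,\,1/(4C_1)\}$. Then $z\le2p_1$ gives $C_1z\le1/2$, and so $\sum_t\mathcal D_t<\infty$. ∎

### B.3 Proof of Theorem 4.4

Let $\theta_\star$ be the minimizer closest to $\theta_0$. Convexity gives

$$
\|\theta_{t+1}-\theta_\star\|_2^2\le\|\theta_t-\theta_\star\|_2^2-2\eta f(\theta_t)+\eta^2\|g_t\|_2^2.\tag{11}
$$

It therefore suffices to show that $\frac\eta2\sum_t\|g_t\|_2^2\le C(1+\eta)\Delta/\gamma$.

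The bounds on $\phi$ give $V(\theta_0)-\inf V\le\Delta$. Since $1-s_i\ge\gamma$, identity (3) implies

$$
\sum_t\sum_ip_i\big[\mathrm{kl}(b_{t,i}\|a_{t,i})+s_iD(a_{t,i},b_{t,i})\big]\le\Delta/\gamma .
$$

We have $\frac\eta2\|g\|_2^2=\sum_ip_is_i(a_i-1)^2$ and $s_ia_i\le\eta$. So it remains to prove that

$$
s(a-1)^2\le C(1+\eta)\big[\mathrm{kl}(b\|a)+sD(a,b)\big]\qquad\text{whenever }s\le1\text{ and }sa\le\eta .
$$

There are four cases.

- If $a\le2$, then $2(a-1)^2\le(\tau(a)+\tau(b))^2+(\tau(a)-\tau(b))^2\le CD+4\,\mathrm{kl}(b\|a)$.
- If $2<a\le8$, then $(a-1)^2\le49\le CD$.
- If $a>8$ and $b\ge a/2$, then $(a-1)^2\le4D$.
- If $a>8$ and $b<a/2$, then $\mathrm{kl}(b\|a)\ge a(1-\log2)/2$, while $s(a-1)^2\le\eta a$. ∎

## C Proofs Above the Threshold

### C.1 Proof of Proposition 5.1

GD commutes with adding a constant to all logits. So we restrict the GD map $\Psi$ to $\mathbf 1^\perp$, where the minimizer $\theta_\star$ is unique. The function $\det D\Psi$ is analytic, and it tends to $1$ along a ray on which $q\to e_1$. It therefore vanishes only on a null set, and preimages of null sets under $\Psi$ are null.

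Split $\mathbf 1^\perp=E\oplus E^\perp$, where $E\ne\{0\}$ is spanned by the eigenvectors of $I-\eta\mathbf H_\star$ with eigenvalue below $-1$. Choose $\epsilon>0$ so that these eigenvalues have modulus at least $1+5\epsilon$. Choose a closed ball around $\theta_\star$ on which $\|D\Psi-(I-\eta\mathbf H_\star)\|\le\epsilon$.

Consider two orbits that stay in the ball, and write their difference as $(x,y)\in E\oplus E^\perp$. If $\|x\|\ge\|y\|$, then after one step $\|x'\|\ge(1+3\epsilon)\|x\|$ and $\|y'\|\le(1+2\epsilon)\|x\|$. The condition persists, so boundedness forces $x=y=0$.

Thus the closed set of points whose orbits stay in the ball meets each translate of $E$ at most once. By Fubini's theorem it is null. Every convergent orbit starts in an iterated preimage of this set. ∎

### C.2 Proof of Theorem 5.2

Fix $\theta_0$, and write $\overline{Y}=\limsup_T\frac1T\sum_{t<T}Y_t$. Put

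$$
X_t=\eta q_t,\qquad r=\eta p,\qquad \Lambda_t=\sum_iX_{t,i}\log(1+X_{t,i}),\qquad f_t=f(\theta_t).
$$

**General bound.** By (11) and $\|g_t\|_2^2\le2$, we have $\|\theta_T\|_2=O(\sqrt T)$. Since $\sum_{t<T}(X_t-r)=\theta_0-\theta_T$, the time average of $X_t$ tends to $r$. Summing (11) then gives

$$
\eta\overline f\le\tfrac12\overline{\|X-r\|_2^2}\le\tfrac12\overline{\|X\|_2^2}.\tag{12}
$$

We have $\min_x[\mathrm{kl}(y\|x)+xy]=y\log(1+y)$, attained at $x=y/(1+y)$. So (1) implies

$$
\eta(f_t-f_{t+1})\ge\Lambda_{t+1}-\langle r,X_t+X_{t+1}\rangle+\|r\|_2^2.\tag{13}
$$

Averaging gives $\overline\Lambda\le\|r\|_2^2$. Since $X_{t,i}\le\eta$ and $x/\log(1+x)$ is increasing,

$$
\|X_t\|_2^2\le\frac{\eta\,\Lambda_t}{\log(1+\eta)}.\tag{14}
$$

Together with (12), this proves the general bound.

**Zipfian upper bound.** Now $r_i=c/i$. The case $c\le2$ follows from Section 3, so fix $c>2$ and let $d$ be large.

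Put $W_t=\eta f_t+\langle r,X_t\rangle\ge0$. The general bound shows that $\overline W<\infty$. By (13),

$$
W_{t+1}-W_t\le2\langle r,X_{t+1}\rangle-\Lambda_{t+1}\le B-\tfrac12\Lambda_{t+1},\qquad B=\sum_i2r_i(e^{4r_i}-1)=O_c(1).
$$

The second inequality holds because $2r_ix>\frac12x\log(1+x)$ only when $x<e^{4r_i}-1$. Multiplying by $W_t+W_{t+1}$ and averaging gives

$$
\overline{W_t\Lambda_{t+1}}\le4B\,\overline W.\tag{15}
$$

Suppose $f_t\le1$, and let $S=\{j:X_{t,j}\le1\}$. Its complement has fewer than $\eta$ elements, so $p(S)\ge1-(1+\log\eta)/H_d\ge1/2$. The log-sum inequality gives $f_t\ge\frac12\log(1/q_t(S))-\log2$. Hence $q_t(S)\ge e^{-2}/4$, and

$$
X_{t+1,i}=\frac{X_{t,i}\,e^{r_i-X_{t,i}}}{\sum_jq_{t,j}\,e^{r_j-X_{t,j}}}\le\frac{e^{c-1}}{e^{-1}q_t(S)}\le4e^{c+2}.
$$

In this case $\|X_{t+1}\|_2^2\le O_c(1)\,\Lambda_{t+1}$.

If instead $f_t>1$, then $W_t>\eta$, and (14) gives $\|X_{t+1}\|_2^2\le W_t\Lambda_{t+1}/\log(1+\eta)$.

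Combining the two cases with (12), (15) and $\overline\Lambda\le\|r\|_2^2=O_c(1)$, we get

$$
\overline W\le\|r\|_2^2+\tfrac12\overline{\|X\|_2^2}\le O_c(1)+\frac{2B}{\log(1+\eta)}\,\overline W .
$$

For large $d$ the last coefficient is at most $1/2$. So $\eta\overline f\le\overline W=O_c(1)$, uniformly in $\theta_0$.

**Zipfian lower bound.** We construct an orbit of period two. Let

$$
\chi(x)=(1+x)\log(1+x)+(1-x)\log(1-x),
$$

so that $0\le\chi(x)\le x^2+x^4$ on $[-1,1]$. Minimize

$$
J(\delta)=\sum_ip_i\,\chi(\delta_i/p_i)-\frac\eta2\|\delta\|_2^2\qquad\text{subject to }\sum_i\delta_i=0,\quad|\delta_i|\le p_i .
$$

At a boundary point, the directional derivative towards $0$ is $-\infty$. So a minimizer $\delta$ is interior, and

$$
\log\frac{p_i+\delta_i}{p_i-\delta_i}=\eta\delta_i+\text{const}.
$$

This equation says that GD alternates between $q=p-\delta$ and $q=p+\delta$.

To bound $\delta$ from below, evaluate $J$ at the vector with first entry $\epsilon p_1$ and other entries $-\epsilon p_1p_i/(1-p_1)$, where $\epsilon^2=\min\{1,(c-2)/4\}$. For large $d$, this gives

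$$
J(\delta)\le p_1\epsilon^2(1+\epsilon^2-c/2)+O(p_1^2)\le-\kappa p_1
$$

for some $\kappa=\kappa(c)>0$. Therefore $\frac\eta2\|\delta\|_2^2\ge\kappa p_1$. The average loss on the orbit is

$$
-\frac12\sum_ip_i\log\Big(1-\frac{\delta_i^2}{p_i^2}\Big)\ge\frac{\|\delta\|_2^2}{2p_1}\ge\frac\kappa\eta=\Omega_c(1/\log d).\qquad∎
$$

## D Proof for Models with Context

We prove Theorem 6.1. Let

$$
q=\frac1N\sum_{n,y}Q_\theta(y\mid x_n)\,\psi(x_n,y),
$$

so that $g=\nabla f=q-p$. Discard any feature that vanishes at every pair $(x_n,y)$; then all $q_i>0$. The calculation in A.1, applied to each $x_n$, gives

$$
f(\theta)-f(\theta')=\frac1N\sum_{n,y}\mathrm{kl}\big(Q_{\theta'}(y\mid x_n)\,\|\,Q_\theta(y\mid x_n)\big)+\eta\langle g,g'\rangle .
$$

Multiply by $F$ and use $F\ge\sum_i\psi_i(x_n,y)$ in each term of the sum. Applying the log-sum inequality for each $i$ yields

$$
F\big[f(\theta)-f(\theta')\big]\ge\sum_i\big[\mathrm{kl}(q_i'\|q_i)+F\eta\,g_ig_i'\big].
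$$

Set $s_i=F\eta p_i/2\le1$. We bound the $i$-th term from below.

- If $p_i>0$, it is at least $p_is_iG(a_i,b_i)=p_is_i\big[D(a_i,b_i)+\phi(b_i)-\phi(a_i)\big]$.
- If $p_i=0$, it is at least $q_i'\log(1+F\eta q_i')$, by minimizing over $q_i$.

Now sum over time. Since $f\ge0$ and $\phi\ge-1$, inequality (2) gives $q_{t,i}\to p_i$ for every $i$. That is, $\nabla f(\theta_t)\to0$.

Let $\mathcal N$ be the space of vectors $\xi$ such that, for each $n$, $\langle\xi,\psi(x_n,y)\rangle$ does not depend on $y$. The loss is constant along $\mathcal N$. It is strictly convex on $\theta_0+\mathcal N^\perp$, and this affine space contains all iterates.

If a minimizer exists, there is exactly one in this affine space. By convexity, the gradient on this space is bounded away from zero outside each neighborhood of that minimizer. Hence $\theta_t$ converges to it. ∎
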